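# A Faster Transfer Rate for Neyman-Pearson Outlier Detection with Kernel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study outlier detection from $n_T$ target outliers, $n_S$ source outliers, and a large sample of normal data. When the source has transfer exponent $\rho$ and shares the target's optimal rule, the best known guarantee on the excess Type-II error has order $\min\{n_S^{-1/(2\rho)},n_T^{-1/2}\}$. We improve it for norm-bounded linear and kernel classes with a smooth, strictly curved surrogate, such as the exponential or logistic loss. Without knowing $\rho$, our procedure keeps the earlier guarantee and also attains
$$n_S^{-1/(\rho+1)}+\frac{\log(n_Sn_T)}{n_T}.$$
The resulting rate is minimax optimal, up to this logarithm, whenever $n_T\ge\sqrt{n_S}$. The procedure returns a rule outside the hypothesis class. We show that this is necessary, and that the improvement is impossible for general convex classes.

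## 1 Introduction

In outlier detection, normal data are plentiful and examples of the rare class are few. One remedy is to borrow rare examples from a related *source* task. The Neyman-Pearson framework makes the goal precise: keep the error on the normal class below a level $\alpha$, and minimize the error on the rare class of the *target* task.

Kalan, Neugut and Kpotufe [1] analyzed this problem under a surrogate loss. When the normal sample is large, their main result bounds the target excess error by a multiple of
$$\min\big\{\tilde\Delta+n_S^{-1/(2\rho)},\ n_T^{-1/2}\big\},\tag{1}$$
where $\rho$ is the transfer exponent and $\tilde\Delta$ is the target excess error of the best source rule. The exponent $1/(2\rho)$ comes from learning the source to accuracy $n_S^{-1/2}$ and then passing that accuracy through the transfer inequality.

In this work, we show that (1) is not the optimal rate for balls in a Hilbert space with a smooth, strictly curved loss. This setting covers norm-bounded linear and polynomial models, kernel machines, and training of the last layer of a network. We construct an adaptive procedure that achieves (1) and also
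$$\tilde\Delta+O\Big(n_S^{-1/(\rho+1)}+\frac{\log(n_Sn_T)}{n_T}\Big).\tag{2}$$
We assume nothing about the dimension or the spectrum of the kernel, and the model may be misspecified. For $\tilde\Delta=0$ and every $\rho>1$, (2) is polynomially smaller than (1) whenever $n_T=n_S^a$ with $\frac1{2\rho}<a<\frac2{\rho+1}$.

The idea is to apply the transfer inequality only to the *bias* of a source estimate. The population source solution with ridge penalty $\lambda$ has target excess error $\tilde\Delta+O(\lambda^{1/\rho})$. We estimate its value at each point with mean squared error $O(1/(\lambda n_S))$, and charge this noise directly to the target. Balancing the two terms gives the exponent $1/(\rho+1)$. The target sample is needed only to choose among polynomially many candidates, which costs the last term in (2).

We also prove lower bounds. As an example, take $\rho=4$, $n_T=n_S^{1/5}$, $\tilde\Delta=0$, and a large normal sample. The worst-case excess errors then have the following orders.

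| Learner | Excess error |
|---|---|
| Any learner that ignores the source | at least $n_S^{-1/10}$ |
| Any learner with output in the class, including those of [1–3] | at least $n_S^{-1/8}$ |
| Any learner that ignores the target outliers | at least $n_S^{-1/6}$ |
| Any learner | at least $n_S^{-1/5}$ |
| Our procedure | at most $n_S^{-1/5}\log n_S$ |

In particular, the two samples together can give a polynomially faster rate than either gives alone.

## 2 Related Work

Hanneke and Kpotufe [4] introduced the transfer exponent used here. Kalan and Kpotufe [2] adapted it to Neyman-Pearson classification and showed that a rate of the form (1) is minimax for the 0-1 loss over VC classes. The surrogate-loss theory of [1] was extended by Kalan, Deng, Neugut and Kpotufe [3] to shifts in both classes and to general transfer moduli. With a common normal class and a transfer exponent, their bound is again (1). Hanneke and Kpotufe [5] give sharper bounds through a strong modulus of transfer, and show that it brings no gain for convex losses over convex classes. Their moduli range over members of the class, so this does not conflict with our results.

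The closest earlier idea is due to Ma, Pathak and Wainwright [6]. For well-specified kernel regression under covariate shift with bounded likelihood ratios, they show that lightly regularized ridge regression is optimal while norm-constrained least squares is not. Weill and Wang [7] adapt kernel generalized linear models to a covariate shift, and Zhou and Yang [8] find gains from combining source and target in nonparametric regression. In our setting only the excess errors of the two tasks are related, and the output must also satisfy a Type-I constraint.

Our tools have several origins. Removing bias with a Taylor expansion and independent pilot estimates is a known device [9, 10]. We combine it with averaged stochastic approximation [11] and prove the version that we need. Candidates are combined by $Q$-aggregation [12]. The lower bounds use Assouad's method [13], Paninski's mixture [14], and Shamir's secret sharing [15].

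## 3 Setup

### 3.1 Neyman-Pearson Classification

A score $h:\mathcal X\to\mathbb R$ declares $x$ an outlier when $h(x)\ge0$.

**Assumption 1.** The surrogate $\varphi:\mathbb R\to\mathbb R_+$ is nondecreasing and infinitely differentiable, with $\varphi(0)=1$ and $\varphi''>0$.

Examples are $e^x$ and $\log_2(1+e^x)$. The assumption implies $\varphi'>0$.

**Assumption 2.** There are a separable Hilbert space $\mathbb H$, a constant $B\ge1$, and known measurable maps $h_0:\mathcal X\to[-B,B]$ and $\Phi:\mathcal X\to\mathbb H$ with $\|\Phi\|\le B$, such that
$$\mathcal H=\{h_w=h_0+\langle w,\Phi\rangle:\ \|w\|\le1\}.$$

This class is convex, is bounded by $2B$, and has Rademacher complexity at most $2B/\sqrt n$. On its range, $\varphi$ is bounded by $C=\varphi(2B)$ and has Lipschitz constant $L=\varphi'(2B)$. It therefore falls within the setting of [1].

### 3.2 Transfer Learning Setup

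We observe independent i.i.d. samples of sizes $n_0,n_S,n_T$ from the normal distribution $\mu_0$ and the outlier distributions $\mu_{1,S},\mu_{1,T}$. The surrogate Type-I and Type-II errors are
$$R_0(h)=\mathbb E_{\mu_0}\varphi(h(X)),\qquad R_D(h)=\mathbb E_{\mu_{1,D}}\varphi(-h(X)),\quad D\in\{S,T\}.$$
Hats denote empirical versions. The 0-1 Type-I error of $h$ is at most $R_0(h)$.

Assume that some $h\in\mathcal H$ has $R_0(h)\le\alpha$, and let $h_D^*$ minimize $R_D$ among such $h$. Among the source minimizers, $h^*_S$ is one with the largest target error. These exist by weak compactness. For any measurable score $h$, put
$$\mathcal E_{1,T}(h)=[R_T(h)-R_T(h_T^*)]_+,\qquad \tilde\Delta=R_T(h_S^*)-R_T(h_T^*)\ge0.$$

**Definition 1 (Transfer exponent [1]).** The problem has transfer exponent $\rho$, with coefficient $c$ and radius $r$, if
$$c\,[R_S(h)-R_S(h_S^*)]_+\ \ge\ [R_T(h)-R_T(h_S^*)]_+^{\rho}\quad\text{for all }h\in\mathcal H\text{ with }R_0(h)\le\alpha+r.\tag{3}$$

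We take $\rho\ge1$. The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line.

## 4 Main Theoretical Results

### 4.1 Transfer Learning Procedure

Fix $\delta\in(0,1/2]$. Let $\tilde C=16BL+2C\sqrt{2\log(2/\delta)}$, and put $\epsilon_i=\tilde C/\sqrt{n_i}$ for $i\in\{0,S,T\}$. We use two known results.

**Proposition 1 ([1, Proposition 1]).** For each of the three errors $R$ and a sample of size $m$ from its distribution, $\sup_{h\in\mathcal H}|R(h)-\hat R(h)|\le\tilde C/(2\sqrt m)$ with probability at least $1-\delta$.

**Proposition 2 ([12, Theorem A]).** Consider finitely many fixed scores $f_j$ bounded by $4B$, prior probabilities $\pi_j$, and a loss that is Lipschitz and strongly convex on $[-4B,4B]$, with risk $R$. From $m$ samples, $Q$-aggregation returns a convex combination $\tilde h$ of the $f_j$ such that, with probability at least $1-\delta$,
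$$R(\tilde h)\le\min_j\Big\{R(f_j)+\frac Km\log\frac1{\pi_j\delta}\Big\}.$$
The constant $K$ depends only on the loss and on $B$.

Fix a smooth function $\ell$ that equals $\varphi$ on $[-3B,3B]$, with $\ell''$ positive everywhere and constant outside a bounded interval. Section 5 describes an algorithm $\mathsf A(k,\gamma,\nu)$ with the following guarantee.

**Proposition 3.** Let $P$ be a distribution of pairs $(b,z)\in\mathbb R\times\mathbb H$ with $|b|,\|z\|\le B$. Let $\nu>0$, and suppose that the minimizer $w^\circ$ of
$$\mathbb E_P\,\ell(b+\langle w,z\rangle)+\tfrac\nu2\|w\|^2$$
has $\|w^\circ\|\le2$. For each integer $k\ge2$ there are $K_k,\gamma_k>0$, depending only on $k,\varphi,B$, with the following property. If $0<\gamma\le\gamma_k$, then $\mathsf A(k,\gamma,\nu)$ uses at most $4(k+2)^k\gamma^{-8}(1+1/\nu)$ draws from $P$ and returns $\hat w$ with
$$\sup_{\|v\|\le1}\mathbb E\langle\hat w-w^\circ,v\rangle^2\le K_k\big(\gamma^8+\gamma^{2k}/\nu\big).$$

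Split the normal sample into two parts and the target sample into three, as evenly as possible and with the largest part first. From the source sample, form $\lceil\log(2/\delta)\rceil$ disjoint blocks of size
$$n=\big\lfloor n_S/\lceil\log(2/\delta)\rceil\big\rfloor .$$
Let $\mathcal G=\{i/n^3:1\le i\le n^5\}$, and write $[x]_a$ for $x$ clipped to $[-a,a]$. Let $G(v)=\sum_ig_i\langle v,e_i\rangle$ be the standard Gaussian process on $\mathbb H$, where $(e_i)$ is an orthonormal basis and the $g_i$ are independent standard normals. We set $G(v)=0$ where the series diverges. If $n<2$, Steps 1 and 2 are skipped.

**Step 1) Estimating over a grid.** For each block, each $\lambda_0,\lambda_1,\gamma\in\mathcal G$ with $\gamma\le1$, and each $k\in\{2,\dots,n\}$, run $\mathsf A(k,\gamma,\nu)$ with $\nu=\lambda_1/(1+\lambda_0)$. Each draw is generated as follows.

- With probability $1/(1+\lambda_0)$, it is $-(h_0(X),\Phi(X))$ for the next point $X$ of the block.
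- Otherwise, it is $(h_0(X),\Phi(X))$ for a uniformly random point $X$ of the first normal part.

Every run starts at the beginning of its block, and is discarded if it needs more than $n$ source points.

**Step 2) Perturbing and filtering.** For each output $\hat w$, draw $n$ independent copies of $G$. For each copy and each $s\in\mathcal G\cap(0,1]$, form the candidate
$$x\mapsto\big[h_0(x)+\langle\hat w,\Phi(x)\rangle+\gamma^4G(\Phi(x))\big]_{3B}-s.$$
There are at most $n_S^{19}$ candidates. Keep those whose empirical Type-I error on the second normal part is at most $\alpha-\zeta$, where
$$\zeta=\varphi(3B)\sqrt{\frac{\log(2n_S^{19}/\delta)}{2\lfloor n_0/2\rfloor}}.$$

**Step 3) Aggregating on the target.** Using the whole normal sample, form the set $\{h\in\mathcal H:\hat R_0(h)\le\alpha+\epsilon_0/2\}$, and return $h_0$ if it is empty. Over this set, let $\hat h_S$ minimize the empirical error on the whole source sample, and let $\hat h_T$ minimize the empirical error on the first target part. Apply Proposition 2 on the second target part, with prior mass $1/2$ on $\hat h_T$ and the rest spread evenly over the kept candidates. Call the result $\tilde h$. If no candidate was kept, let $\tilde h=\hat h_T$.

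**Step 4) Comparing with the source minimizer.** On the third target part, let $\bar h$ minimize $\hat R_T$ over the segment from $\hat h_S$ to $\tilde h$. Let $\varepsilon=K_0\log(n_T/\delta)/n_T$, with $K_0=K_0(\varphi,B)$ chosen in Appendix B. Return $\hat h=\hat h_S$ if $\hat R_T(\hat h_S)-\hat R_T(\bar h)\le5\varepsilon$, and $\hat h=\bar h$ otherwise.

The procedure does not use $\rho$, $c$, $r$ or $\tilde\Delta$.

### 4.2 Upper Bounds on the Generalization Errors

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, that $n_0\ge2$ and $n_T\ge3$, and that (3) holds with $r\ge\epsilon_0$. Let $\Lambda=\log(n_Sn_T/\delta)$. There is $K=K(\varphi,B,\rho)$ such that, with probability at least $1-8\delta$, we have $R_0(\hat h)\le\alpha+\epsilon_0$ and
$$\mathcal E_{1,T}(\hat h)\le\min\Big\{\tilde\Delta+(c\,\epsilon_S)^{1/\rho},\ \ 2\epsilon_T+K\frac{\log(n_T/\delta)}{n_T}\Big\}.\tag{4}$$
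If also $r\ge\epsilon_S^2$, then on the same event
$$\boxed{\ \mathcal E_{1,T}(\hat h)\le\tilde\Delta+(c^{1/\rho}+K)\,\epsilon_S^{\frac2{\rho+1}}+K\Big(\frac\Lambda{n_T}+\sqrt{\frac\Lambda{n_0}}\Big).\ }\tag{5}$$

**Remark 1.** Inequality (4) preserves the rate of [1], and (5) is the improvement: $\epsilon_S^{1/\rho}$ becomes $\epsilon_S^{2/(\rho+1)}$. The extra condition $r\ge\epsilon_S^2=\tilde C^2/n_S$ holds for any fixed radius once $n_S$ is large. A term in $n_0^{-1/2}$ also appears in Theorem 2 of [1]. That theorem requires a hypothesis with $R_0\le\alpha/2$, which we do not need.

**Remark 2.** The gain does not come from the Type-I slack. If $s=\epsilon_0/\varphi'(-5B)\le B$, then $\hat h-s$ has Type-I error at most $\alpha$. Its Type-II error exceeds that of $\hat h$ by at most $K\epsilon_0$, so it also satisfies (5).

### 4.3 Lower Bounds

Let $\alpha=\varphi(b_0)$ and $B\ge|b_0|+2$. On $\mathcal X=[-B,B]\times\{z\in\ell_2:\|z\|\le1\}$, consider the class
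$$\mathcal H^\circ=\{(b,z)\mapsto b+\langle w,z\rangle:\|w\|\le1\},$$
which satisfies Assumption 2. Call a problem *$(\rho,r)$-regular* if $\tilde\Delta=0$ and (3) holds with $c=1$. Say that a learner *fails at scale $\tau$* on a problem if, with probability at least $1/8$,
$$\max\{\mathcal E_{1,T}(\hat h),\ R_0(\hat h)-\alpha\}\ge\kappa\tau .$$
In the next two theorems, $\varphi$ satisfies Assumption 1, $n_S,n_T\ge1$ are arbitrary, and $\kappa>0$ depends only on $\varphi,\alpha,\rho$. Learners may be randomized and may know $\mu_0$.

**Theorem 2.** For the class $\mathcal H^\circ$, every learner, whatever measurable score it returns,

(a) fails at scale $\tau=\min\{n_T^{-1/2},n_S^{-1/(\rho+1)}\}$ on some $(\rho,\infty)$-regular problem;

(b) fails at scale $\tau=\min\{n_T^{-1},n_S^{-2/(3\rho)}\}$ on some $(\rho,\kappa\tau)$-regular problem.

**Remark 3.** Fix $\delta=1/100$, let $n_0\to\infty$, and consider $(\rho,\epsilon_S^2)$-regular problems with $n_S$ large. The scale in (b) exceeds the scale in (a) only if it exceeds $n_S^{-1/2}$, and then its radius exceeds $\epsilon_S^2$. Hence, for $n_T\ge\min\{n_S^{1/(\rho+1)},n_S^{2/(3\rho)}\}$, Theorems 1 and 2 identify the minimax rate as
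$$\min\big\{n_T^{-1/2},\ n_S^{-1/(\rho+1)}+n_T^{-1}\big\},$$
up to a logarithm on the term $n_T^{-1}$. This range includes $n_T\ge\sqrt{n_S}$ for every $\rho$. We do not determine the optimal rate for smaller $n_T$, or the optimal dependence on $\tilde\Delta$.

The next result shows that the procedure must leave $\mathcal H$, and that (5) cannot hold for all the classes allowed in [1].

**Theorem 3.** Let $\tau=\min\{n_T^{-1/2},n_S^{-1/(2\rho)}\}$.

(a) For the class $\mathcal H^\circ$, every learner with output in $\mathcal H^\circ$ fails at scale $\tau$ on some $(\rho,\infty)$-regular problem.

(b) There is a convex subclass $\mathcal H'\subset\mathcal H^\circ$, depending on the sample sizes, for which every learner fails at scale $\tau$ on some $(\rho,\infty)$-regular problem.

## 5 Algorithm for the Source Estimates

We now define $\mathsf A(k,\gamma,\nu)$. It is averaged stochastic gradient descent with a correction for the bias caused by the nonlinearity of $\ell'$. For $\omega=(b,z)$, write $w[\omega]=b+\langle w,z\rangle$. Set
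$$\eta=\frac{\gamma^4}{1+\nu},\qquad N=\big\lceil\gamma^{-8}(1+1/\nu)\big\rceil .$$
For $a\in\mathbb R$ and $\mathbf u=(u_0,\dots,u_k)$, define the corrected derivative
$$g(a,\mathbf u)=\ell'(a)+\sum_{p=2}^k\frac{\ell^{(p+1)}(u_0)}{p!}\Big(\prod_{i=1}^p[u_i-u_0]_\gamma-[a-u_0]_\gamma^p\Big).$$

The algorithm has levels $0,\dots,k$ and returns the output of level $k$. Level $0$ outputs the zero vector. Level $j\ge1$ proceeds as follows.

**Step 1) Computing pilots.** Run level $j-1$ on fresh draws $k+1$ times, obtaining $U_0,\dots,U_k$. Write $\mathbf U[\omega]=(U_0[\omega],\dots,U_k[\omega])$.

**Step 2) Corrected descent.** Start from $w_0=0$. With fresh draws $\omega_t=(b_t,z_t)$ for $0\le t<2N$, set
$$w_{t+1}=w_t-\eta\big(g(w_t[\omega_t],\mathbf U[\omega_t])\,z_t+\nu w_t\big).$$

**Step 3) Averaging.** Output $\frac1N\sum_{t=N}^{2N-1}w_t$.

Level $j$ uses at most $2N(k+2)^j$ draws, which gives the count in Proposition 3. The grids and constants are chosen to keep the proofs short. The constant in (5) grows quickly with $\rho$, and we make no claim about practical performance.

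## A Proof of Proposition 3

Here constants depend only on $k,\varphi,B$, and $\gamma$ is sufficiently small. Let $q=2k+2$, and write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Define
$$\|v\|_\nu^2=\int\langle v,z\rangle^2dP+\nu\|v\|^2,\qquad\|v\|_*=\sup_{\|f\|_\nu\le1}\langle v,f\rangle .$$
Then $\|v\|_*\le\|v\|/\sqrt\nu$ and $\|\int\phi(\omega)z\,dP\|_*\le\|\phi\|_{L_2(P)}$. The parameters satisfy $\eta\le\gamma^4$, $\nu N\ge\gamma^{-8}$ and $\eta\nu N\ge\gamma^{-4}$.

We show by induction on $j\le k$ that the output of level $j$ equals $w^\circ+M+V$, where $M$ and $V$ are bounded functions of the draws used, and for every $v\in\mathbb H$,
$$\mathbb E\langle M,v\rangle=0,\qquad\|\langle M,v\rangle\|_q\le\frac{K\|v\|_*}{\sqrt N},\qquad\mathbb E\|V\|_\nu^2\le K\gamma^{2j}.\tag{6}$$
The case $j=k$ gives the proposition.

For $j=0$, take $M=0$ and $V=-w^\circ$. With $h(\omega)=w^\circ[\omega]$, optimality gives $\int\ell'(h)z\,dP+\nu w^\circ=0$. Taking the inner product with $w^\circ$ shows that $\nu\|w^\circ\|^2\le K$, so $\|w^\circ\|_\nu^2\le K$.

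Now let $j\ge1$. Write the independent pilots as $U_i=w^\circ+M_i+V_i$, and put $\xi_i(\omega)=\langle M_i,z\rangle$. By (6), $\|\xi_i(\omega)\|_q\le K\gamma^4$ for each fixed $\omega$. The induction step has three parts.

**Part 1) Linearizing $g$.** Let $\tilde{\mathbf u}=(h+\xi_0,\dots,h+\xi_k)$, $S=\ell''(h+\xi_0)$, and
$$\Xi=\mathbf 1\{|\xi_0|\le1\}\sum_{p=2}^k\frac{\ell^{(p+1)}(h+\xi_0)}{p!}\Big(\prod_{i=1}^p(\xi_i-\xi_0)-(-\xi_0)^p\Big).$$
These are functions of $\omega$. Expanding the products gives
$$\Xi=\sum_{\emptyset\ne I\subset\{1,\dots,k\}}c_I\prod_{i\in I}\xi_i,\tag{7}$$
where the functions $c_I$ are determined by $M_0$ and satisfy $|c_I|\le K$.

For $x\in\mathbb R$ and $Y=\max\{|x|,|\xi_0|,\dots,|\xi_k|\}$, we claim that
$$|g(h+x,\tilde{\mathbf u})-\ell'(h)-Sx-\Xi|\le K(Y/\gamma)^{k+1}.\tag{8}$$
If $Y\le\gamma/2$, no clipping occurs. Expand $\ell'(h+x)$ and $\ell'(h)$ to order $k$ around $h+\xi_0$ and subtract. The polynomial terms on the left of (8) cancel, leaving $O(Y^{k+1})$. If $Y>\gamma/2$, the left side is at most $K(1+Y)^k\le K(Y/\gamma)^{k+1}$.

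**Part 2) The linear recursion.** Define $y_0=0$ and
$$A_t(\omega)=\ell'(h)+S\langle y_t,z\rangle+\Xi,\qquad y_{t+1}=y_t-\eta\big(A_t(\omega_t)z_t+\nu(w^\circ+y_t)\big).$$
Put $M=\frac1N\sum_{t=N}^{2N-1}y_t$. In this part we condition on $M_0$, and all bounds are uniform in $M_0$. Let
$$H=\int S\,z\otimes z\,dP+\nu I,\qquad\chi=\int\Xi z\,dP,\qquad d_t=A_t(\omega_t)z_t-\int A_tz\,dP .$$
Then
$$y_{t+1}=(I-\eta H)y_t-\eta(\chi+d_t).$$
The operator $H$ is deterministic, with $\kappa\|v\|_\nu^2\le\langle Hv,v\rangle\le K\|v\|_\nu^2$ and $0\preceq\eta H\preceq I$. The $d_t$ are martingale differences given the pilots. By (7) and independence, $\mathbb E\chi=0$. Hence $\mathbb EM=0$.

We need two moment estimates. First, for deterministic $f$,
$$\|\langle\chi,f\rangle\|_q\le K\|f\|_\nu/\sqrt N.\tag{9}$$
To see this, take a set $I$ in (7) and an index $i_0\in I$. The contribution of $I$ is $\langle M_{i_0},\int\phi z\,dP\rangle$, where $\phi=c_I\langle f,z\rangle\prod_{i\in I\setminus\{i_0\}}\xi_i$ is independent of $M_{i_0}$. By (6) and Minkowski's inequality, its squared $L_q$ norm is at most
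$$\frac KN\Big\|\int\phi^2dP\Big\|_{q/2}\le\frac KN\int\|\phi(\omega)\|_q^2\,dP\le\frac KN\|f\|_\nu^2 .$$

Second, let $a=\sup_{s<t,\,\omega}\|A_s(\omega)\|_q$. For deterministic $f_0,\dots,f_{t-1}$,
$$\Big\|\sum_{s<t}\langle d_s,f_s\rangle\Big\|_q\le Ka\Big[\Big(\sum_s\|f_s\|_\nu^2\Big)^{1/2}+\max_s\|f_s\|\Big].\tag{10}$$
For this we use the Burkholder–Rosenthal inequality [16]. For martingale differences $X_s$, with $\mathbb E_s$ the expectation given the past, it states that
$$\Big\|\sum X_s\Big\|_q\le K\Big\|\sum\mathbb E_sX_s^2\Big\|_{q/2}^{1/2}+K\Big(\sum\mathbb E|X_s|^q\Big)^{1/q}.$$
For $X_s=\langle d_s,f_s\rangle$, Minkowski's inequality gives $\|\mathbb E_sX_s^2\|_{q/2}\le a^2\|f_s\|_\nu^2$. Also $\mathbb E|X_s|^q\le(2a)^q(B\|f_s\|)^{q-2}\|f_s\|_\nu^2$. The weighted AM–GM inequality now gives (10).

We apply these estimates to the iterates. Let $\sigma_t=\sup_{\|v\|\le1}\|\langle y_t,v\rangle\|_q$. By (7) and independence, $\|A_t(\omega)\|_q\le K(1+\sigma_t)$. For $\|v\|\le1$,
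$$\langle y_t,v\rangle=-\sum_{s<t}\langle d_s+\chi,f_s\rangle,\qquad f_s=\eta(I-\eta H)^{t-1-s}v.$$
Summing geometric series in $H$ gives
$$\sum_s\|f_s\|_\nu^2\le K\eta,\qquad\|f_s\|\le\eta,\qquad\Big\|\sum_sf_s\Big\|_\nu\le K\|v\|_*\le K/\sqrt\nu .$$
Thus (9) and (10) yield $\sigma_t\le K\gamma^2(1+\max_{s<t}\sigma_s)$. Since $\sigma_0=0$ and $\gamma$ is small, induction on $t$ gives
$$\sigma_t\le K\gamma^2\quad\text{for all }t.\tag{11}$$

For the average, $\langle M,v\rangle=-\sum_{s<2N}\langle d_s+\chi,f_s\rangle$, where now $f_s=\psi_s(H)v/N$. Each $\psi_s(x)$ is a sum of distinct terms $\eta(1-\eta x)^i$, so $0\le\psi_s(x)\le1/x$ on the spectrum of $H$. Consequently,
$$\|f_s\|_\nu\le\frac{K\|v\|_*}N,\qquad\|f_s\|\le\frac{K\|v\|_*}{N\sqrt\nu}\le\frac{K\|v\|_*}{\sqrt N}.$$
Now (9), (10) and (11) give the second assertion of (6).

**Part 3) Comparing the two recursions.** We stop conditioning on $M_0$. Let $e_t=w_t-w^\circ-y_t$ and $V=\frac1N\sum_{t=N}^{2N-1}e_t$, so that the output is $w^\circ+M+V$.

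Every term of $g-\ell'$ contains at least two factors clipped at $\gamma$. Hence $g-\ell'$ is $K\gamma$-Lipschitz in each argument, and the difference quotients of $g$ in its first argument lie in $[\kappa,K]$. Therefore
$$e_{t+1}=(1-\eta\nu)e_t-\eta\big(\theta_t\langle e_t,z_t\rangle+\beta_t\big)z_t,$$
where $\theta_t\in[\kappa,K]$ and
$$\beta_t=g\big(h(\omega_t)+\langle y_t,z_t\rangle,\mathbf U[\omega_t]\big)-A_t(\omega_t).$$
By the Lipschitz property and (8), applied with $x=\langle y_t,z_t\rangle$,
$$|\beta_t|\le K\gamma\sum_i|\langle V_i,z_t\rangle|+K(Y/\gamma)^{k+1}.$$
The draw $\omega_t$ is independent of the pilots and of $y_t$, so (11) gives $\|Y\|_q\le K\gamma^2$. Together with (6) at level $j-1$, this gives
$$\mathbb E\beta_t^2\le K\gamma^{2j}+K\gamma^{2k+2}\le K\gamma^{2j}.$$

Since $\eta$ and $\eta\nu$ are small, expanding the square and using Young's inequality gives
$$\|e_{t+1}\|^2\le(1-\eta\nu)\|e_t\|^2-\kappa\eta\langle e_t,z_t\rangle^2+K\eta\beta_t^2.\tag{12}$$
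Iterating up to time $N$, and using $\nu\|e_0\|^2\le K$, we obtain
$$\nu\,\mathbb E\|e_N\|^2\le K\exp(-\gamma^{-4})+K\gamma^{2j}\le K\gamma^{2j}.$$
Finally, sum (12) over $N\le t<2N$. Since $z_t$ is independent of $e_t$,
$$\mathbb E\|V\|_\nu^2\le\frac1N\sum_{t=N}^{2N-1}\mathbb E\|e_t\|_\nu^2\le\frac{K\,\mathbb E\|e_N\|^2}{\eta N}+K\gamma^{2j}\le K\gamma^{2j}.$$
This completes the induction. $\square$

## B Proof of Theorem 1

We use eight events, each failing with probability at most $\delta$. Three come from Proposition 1 and one from Proposition 2. One is Hoeffding's inequality in Step 2: all candidates have empirical and true Type-I errors within $\zeta$, because they are independent of the second normal part. The other three appear in Parts 1, 3 and 5.

**Part 1) The comparison in Step 4.** We show that
$$R_T(\hat h)\le\min\{R_T(\hat h_S),\ R_T(\tilde h)+12\varepsilon\}.\tag{13}$$
Condition on everything except the third target part. Let $f^*$ minimize $R_T$ on the segment. For $f$ on the segment, put $\mathcal D(f)=R_T(f)-R_T(f^*)$, with empirical version $\hat{\mathcal D}$. All these scores are bounded by $4B$. By strong convexity of $\varphi$ on $[-4B,4B]$,
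$$\mathbb E_{\mu_{1,T}}\big(\varphi(-f)-\varphi(-f^*)\big)^2\le K\,\mathbb E_{\mu_{1,T}}(f-f^*)^2\le K\mathcal D(f).$$
Apply Bernstein's inequality at $n_T+1$ equally spaced points of the segment, and extend by Lipschitz continuity. For a suitable $K_0$, with probability at least $1-\delta$,
$$|\hat{\mathcal D}(f)-\mathcal D(f)|\le\tfrac12\mathcal D(f)+\varepsilon\quad\text{on the whole segment}.$$
It follows that $\mathcal D(\bar h)\le2\varepsilon$ and $-\varepsilon\le\hat{\mathcal D}(\bar h)\le0$.

If $\hat h_S$ is returned, then $\hat{\mathcal D}(\hat h_S)\le5\varepsilon$, so $\mathcal D(\hat h_S)\le12\varepsilon$. Otherwise $5\varepsilon<\frac32\mathcal D(\hat h_S)+2\varepsilon$, so $\mathcal D(\hat h_S)>2\varepsilon\ge\mathcal D(\bar h)$. In both cases (13) holds.

**Part 2) The Type-I error and (4).** By Proposition 1, the constraint set in Step 3 contains $h_S^*$ and $h_T^*$, and its members satisfy $R_0\le\alpha+\epsilon_0$. Every kept candidate satisfies $R_0\le\alpha$. Since $\hat h$ is a convex combination of such scores, $R_0(\hat h)\le\alpha+\epsilon_0$.

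Proposition 1 also gives $R_S(\hat h_S)\le R_S(h_S^*)+\epsilon_S$ and $R_T(\hat h_T)\le R_T(h_T^*)+\sqrt3\,\epsilon_T$. The first inequality, with (3) and (13), gives the first term of (4). The second, with Proposition 2 and (13), gives the other.

**Part 3) A regularized source solution.** We turn to (5). The definition of $\tilde C$ gives $\epsilon_S^2\ge1/\max\{n,1\}$. Since $\mathcal E_{1,T}(\hat h)\le\varphi(4B)$ always, we may assume that $n$ exceeds any given constant depending on $\varphi,B,\rho$. Put
$$\tau=n^{-1/(\rho+1)}\le\epsilon_S^{2/(\rho+1)},\qquad\lambda=\tau^\rho=\frac1{n\tau}.$$

Let $\hat R_0'$ be the empirical Type-I error on the first normal part, whose size is $n'\ge n_0/2$. Let
$$W=\sup_{h\in\mathcal H}\big\{(R_0-\hat R_0')(h)-(R_0-\hat R_0')(h_S^*)\big\}.$$
Symmetrization and contraction give $\mathbb EW\le8BL/\sqrt{n'}$. Changing one observation changes $W$ by at most $2C/n'$. By McDiarmid's inequality, with probability at least $1-\delta$,
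$$W\le\tilde C/(2\sqrt{n'})\le\epsilon_0/\sqrt2 .$$
We condition on a first normal part for which this holds.

Let $w^\dagger$ minimize $R_S(h_w)+\frac\lambda2\|w\|^2$ subject to
$$\tfrac12(\|w\|^2-1)\le0,\qquad\hat R_0'(h_w)\le\hat R_0'(h_S^*)+\frac1{4n},$$
and put $h^\dagger=h_{w^\dagger}$. Since $r\ge\max\{\epsilon_0,1/n\}$,
$$R_0(h^\dagger)\le\alpha+\frac1{4n}+\frac{\epsilon_0}{\sqrt2}\le\alpha+r.\tag{14}$$
Comparison with $h_S^*$ gives $R_S(h^\dagger)\le R_S(h_S^*)+\lambda$. By (3),
$$R_T(h^\dagger)\le R_T(h_T^*)+\tilde\Delta+c^{1/\rho}\tau.\tag{15}$$

**Part 4) Estimating $w^\dagger$.** Multiply the coefficient vector of $h_S^*$ by $1-1/(8LBn)$. The resulting point satisfies both constraints with slack at least $\kappa/n$. By Lagrange duality, there are $\lambda_0^*,\lambda'\ge0$ such that $w^\dagger$ is a stationary point of
$$R_S(h_w)+\lambda_0^*\hat R_0'(h_w)+\tfrac12(\lambda+\lambda')\|w\|^2.\tag{16}$$
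The objective lies in $[0,C+1]$ on the unit ball. Evaluating the Lagrangian at the strictly feasible point therefore shows that $\lambda_0^*,\lambda'\le Kn$. Since $|h^\dagger|\le2B$, stationarity persists when $\varphi$ is replaced by $\ell$.

Round $\lambda_0^*$ and $\lambda+\lambda'$ up to $\lambda_0,\lambda_1\in\mathcal G$. With these values and the loss $\ell$, (16) is $1+\lambda_0$ times the objective of Proposition 3 for the draws in Step 1. It is $\lambda$-strongly convex, and its gradient at $w^\dagger$ has norm at most $Kn^{-3}$. Its minimizer thus satisfies $\|w^\circ-w^\dagger\|\le Kn^{-2}$, and in particular $\|w^\circ\|\le2$. Also $1/\nu\le2n^3$.

Choose $k=\lceil12\rho+16\rceil$, and $\gamma\in\mathcal G$ with
$$80(k+2)^k\tau\le\gamma^8\le160(k+2)^k\tau .$$
Then $\gamma^{2k}/\nu\le K\tau^{k/4-3(\rho+1)}\le K\tau$.

Fix a block, and extend it to an infinite i.i.d. sequence for the analysis. The expected number of source points requested by this run is at most $8(k+2)^k\gamma^{-8}/\lambda\le n/10$. So the run is completed with probability at least $0.9$. For $\xi=\hat w-w^\dagger$, Proposition 3 gives
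$$\mathbb E\langle\xi,v\rangle^2\le K\tau\|v\|^2\quad\text{for all }v\in\mathbb H.\tag{17}$$

**Part 5) Removing the first-order errors.** Let $(v_i)$ be an orthonormal basis, of size at most two, for the span of
$$\int\varphi'(h^\dagger)\Phi\,d\mu_0\quad\text{and}\quad\int\varphi'(-h^\dagger)\Phi\,d\mu_{1,T}.$$
Let $\Pi$ be the projection onto the orthogonal complement of this span, and put $\mu=\mu_0+\mu_{1,T}$. By (17) and Markov's inequality, with probability at least $0.9$,
$$\sum_i\langle\xi,v_i\rangle^2+\int\langle\xi,\Phi\rangle^2d\mu\le K\tau .$$

Given such a $\xi$, call a copy of $G$ *good* if
$$|\langle\xi,v_i\rangle+\gamma^4G(v_i)|\le\tau\ \text{ for all }i,\qquad\int G(\Pi\Phi)^2d\mu\le4B^2.$$
Since $\gamma^4$ has order $\sqrt\tau$, the condition on each $G(v_i)$ asks a standard normal to fall in an interval of length at least $\kappa\sqrt\tau$ inside $[-K,K]$. The last condition has probability at least $1/2$ by Markov's inequality. The conditions are independent, so a copy is good with probability at least $\kappa\tau$. As $n\tau\ge\sqrt n$, one of the $n$ copies is good with probability at least $0.9$.

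Each block therefore yields a completed run and a good copy with probability at least $0.7$. The blocks are conditionally independent, so some block does so with probability at least $1-\delta$.

For that run and copy, let $e=\langle\xi,\Phi\rangle+\gamma^4G(\Phi)$. For a fixed bounded function $\phi$, we have $\int\phi\,G(\Phi)\,d\mu_0=G(\int\phi\,\Phi\,d\mu_0)$ almost surely, by $L_2$ convergence of the series. The same holds for $\mu_{1,T}$. Hence
$$\int e^2d\mu\le K\tau,\qquad\Big|\int\varphi'(h^\dagger)e\,d\mu_0\Big|+\Big|\int\varphi'(-h^\dagger)e\,d\mu_{1,T}\Big|\le K\tau .$$

Let $f=[h^\dagger+e]_{3B}$. Clipping occurs only where $|e|\ge B\ge1$, so $|f-h^\dagger|\le|e|$ and $|f-h^\dagger-e|\le e^2$. Taylor's theorem on $[-3B,3B]$ gives
$$\varphi(\pm f)\le\varphi(\pm h^\dagger)\pm\varphi'(\pm h^\dagger)e+Ke^2 .$$
Integrating, we obtain
$$R_0(f)\le R_0(h^\dagger)+K\tau,\qquad R_T(f)\le R_T(h^\dagger)+K\tau.\tag{18}$$

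**Part 6) Conclusion.** For $0\le s\le1$,
$$R_0(f-s)\le R_0(f)-\varphi'(-4B)s,\qquad R_T(f-s)\le R_T(f)+\varphi'(4B)s.$$
We may assume that $\tau+\epsilon_0+\zeta$ is below a small constant, since otherwise (5) is trivial. By (14) and (18), some $s\in\mathcal G\cap(0,1]$ with $s\le K(\tau+\epsilon_0+\zeta)$ satisfies $R_0(f-s)\le\alpha-2\zeta$. This candidate is kept in Step 2. By (15) and (18),
$$R_T(f-s)\le R_T(h_T^*)+\tilde\Delta+(c^{1/\rho}+K)\tau+K\sqrt{\Lambda/n_0}.$$
Proposition 2 and (13) add at most $K\Lambda/n_T$, which proves (5). $\square$

## C Proof of Theorem 2

Here and in Appendix D, constants depend only on $\varphi,\alpha,\rho$.

**Part 1) A family of targets.** For $0<t\le1/2$, choose $b_t\in[b_0-t,b_0+t]$ with $\varphi(b_t+t)+\varphi(b_t-t)=2\alpha$. Let $\mu_0$ be uniform on $2D$ points $x_{j,\pm}$, $j\le D$, to be specified. For $\sigma\in\{\pm1\}^D$, let $h_\sigma(x_{j,\pm})=b_t\pm t\sigma_j$, so that $R_0(h_\sigma)=\alpha$.

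With $\psi(y)=\varphi'(y)/\varphi'(-y)$, take the target
$$\mu_\sigma=\psi(h_\sigma)\mu_0/Z,\qquad Z=\tfrac12\big(\psi(b_t+t)+\psi(b_t-t)\big)\in[\kappa,K].$$
It gives mass $(1\pm a_t\sigma_j)/(2D)$ to $x_{j,\pm}$, where $0\le a_t\le\min\{Kt,1-\kappa\}$. Targets differing in one sign have Kullback–Leibler divergence at most $Kt^2/D$.

At each point, the function $y\mapsto\psi(h_\sigma)\varphi(-y)+\varphi(y)$ is convex, is minimized at $h_\sigma$, and is strongly convex within distance one of $h_\sigma$. Thus every score $h$ satisfies
$$\mathcal L(h):=Z\big(R_T(h)-R_T(h_\sigma)\big)+R_0(h)-\alpha\ \ge\ \kappa\int\min\{1,(h-h_\sigma)^2\}\,d\mu_0.\tag{19}$$
In particular, $h_\sigma$ solves the target problem in any class that contains it.

Let $\sigma$ be uniform. Suppose that changing one sign changes the law of the data by at most $1/2$ in total variation. Estimate $\sigma_j$ by the sign of $\hat h(x_{j,+})-b_t$. Each estimate is wrong with probability at least $1/4$, so with probability at least $1/8$ at least $D/8$ of them are wrong. A wrong sign forces $|\hat h-h_\sigma|\ge t$ at $x_{j,+}$. By (19), the learner fails at scale $t^2$ for some $\sigma$. This argument also applies when the source is drawn from a prior given $\sigma$.

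**Part 2) Statement (a).** Take $x_{j,\pm}=(b_t,\pm e_j)$ and $t=\theta/\sqrt D$, with $\theta\le1/2$. Then $h_\sigma$ has coefficient vector $t\sigma$, of norm $\theta$. For $\|w\|\le1$, Taylor's theorem gives
$$|R_T(h_w)-\varphi(-b_t)|\le\frac KD\sum_{j\le D}(t|w_j|+w_j^2)\le\frac KD .$$
So there is $K_1\ge1$, independent of $\theta$, such that
$$|R_T(h)-R_T(h')|\le K_1/D\quad\text{for all }h,h'\in\mathcal H^\circ.\tag{20}$$

Set
$$D=\big\lceil\max\{K_1,\sqrt{n_T},n_S^{1/(\rho+1)}\}\big\rceil,\qquad\pi=(K_1/D)^{\rho-1},\qquad\mu_{1,S}=\pi\mu_\sigma+(1-\pi)\delta_{(0,0)}.$$
On $\mathcal H^\circ$ we have $R_S=\pi R_T+1-\pi$. With (20), this shows that the problem is $(\rho,\infty)$-regular. The data laws for neighboring sign vectors have divergence at most $K(n_T+\pi n_S)\theta^2/D^2\le K\theta^2$. For a small constant $\theta$, Pinsker's inequality and Part 1 give failure at scale $1/D$, as required.

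**Part 3) Statement (b).** Take $D=1$, $t\le1/4$ and $x_\pm=(b_t\mp2t,\pm4te_0)$. With $y=4w_0-2$, we have $h_w(x_\pm)=b_t\pm ty$. The Type-I constraint is $|y|\le1$, and the target optimum is $y=\sigma$.

The derivative of $R_T$ in $y$ is $O(t^2)$, so
$$R_T(h_w)-R_T(h_\sigma)\le Kt^2|y-\sigma|.\tag{21}$$
If $\sigma y=1+u$ with $u>0$, then $R_0(h_w)-\alpha\ge\kappa t^2u$ and $\mathcal L(h_w)\le Kt^2u^2$. Let $r$ be a sufficiently small multiple of $t^2$. Then $R_0(h_w)\le\alpha+r$ forces $u\le\kappa/K$. This gives $\mathcal L(h_w)\le R_0(h_w)-\alpha$, that is, $R_T(h_w)\le R_T(h_\sigma)$. It will therefore suffice to check (3) when $\sigma y\le1$.

Let $A$ be a large constant, $d\ge4A^2$, and $\omega\in\{\pm1\}^d$. The source gives mass $1/d$ to $(0,e_0)$, and mass
$$(1-1/d)(1\pm a\omega_i)/(2d)$$
to $(0,\pm e_i)$ for $1\le i\le d$. Here $a=0$ if $\sigma=1$, and $a=A/\sqrt d$ if $\sigma=-1$. By Jensen's inequality, the least source error for a given $w_0$ is
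$$F(w_0)=\frac{\varphi(-w_0)}d+\Big(1-\frac1d\Big)\min_{|s|\le\sqrt{(1-w_0^2)/d}}J(s),\qquad J(s)=\frac{1+a}2\varphi(-s)+\frac{1-a}2\varphi(s).$$

If $\sigma=1$, the inner minimum is at $s=0$, and $F'\le-\kappa/d$.

If $\sigma=-1$, then $J'(s)\le-(\kappa A-K)/\sqrt d$ for $|s|\le d^{-1/2}$. For large $A$, the inner minimum is at the right endpoint. On $[1/4,1)$, that endpoint has derivative at most $-1/(4\sqrt d)$ in $w_0$. Hence $F'\ge1/d$ on this interval, for $A$ large enough.

In both cases the source solutions have $y=\sigma$, and the source excess error is at least $\kappa|y-\sigma|/d$ when $\sigma y\le1$. Since $|y-\sigma|\le7$, (21) shows that the problem is $(\rho,r)$-regular when $t^2\le\kappa d^{-1/\rho}$.

Now draw $\omega$ uniformly, and let $\omega'$ be an independent copy. The $\chi^2$ divergence of the source sample under $\sigma=-1$ from the source sample under $\sigma=1$ satisfies
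$$1+\chi^2=\mathbb E\Big(1+\big(1-\tfrac1d\big)\frac{A^2\langle\omega,\omega'\rangle}{d^2}\Big)^{n_S}\le\exp\Big(\frac{n_S^2A^4}{2d^3}\Big).$$
Choose $d=\lceil Kn_S^{2/3}\rceil$ and $t^2=\kappa\min\{1/n_T,d^{-1/\rho}\}$. Then the source and target samples each contribute at most $1/4$ to the total variation distance. Part 1 gives (b). $\square$

## D Proof of Theorem 3

**Part 1) Statement (a).** Let $\mu_0=\delta_{(-B,0)}$, so that all of $\mathcal H^\circ$ is feasible. For a large constant $A$, let $D=\max\{4n_T,\lceil An_S^{1/\rho}\rceil\}$. Let $d$ be the least multiple of $D$ with $d\ge4n_S$, and split $\{1,\dots,d\}$ into $D$ equal blocks $I_j$.

For $\sigma\in\{\pm1\}^d$, let the source be uniform on the points $(0,\sigma_ie_i)$. Let the target be uniform on the points
$$\Big(0,\ \sqrt{D/d}\sum_{i\in I_j}\sigma_ie_i\Big),\qquad j\le D.$$
Put $w_\sigma=\sigma/\sqrt d$ and $u(w)=1-\langle w,w_\sigma\rangle\in[0,2]$, so that $\|w-w_\sigma\|^2\le2u(w)$.

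Each of the two distributions is uniform on $m$ orthonormal features with sum $\sqrt m\,w_\sigma$, where $m=d$ or $m=D$. By Taylor's theorem, its error $R$ satisfies
$$0\le R(h_w)-R(h_{w_\sigma})-\varphi'(-m^{-1/2})\frac{u(w)}{\sqrt m}\le\frac{Ku(w)}m .$$
So $w_\sigma$ is the unique solution of both problems. The source and target excess errors have orders $u(w)/\sqrt d$ and $u(w)/\sqrt D$.

If $d=D$, the two distributions coincide and the excess errors are at most one for large $A$, so (3) holds with $c=1$. Otherwise $d\le8n_S$ and $D^\rho\ge A^\rho n_S$, so (3) again holds with $c=1$ for large $A$.

Let $\sigma$ be uniform. The samples reveal at most $n_S+n_Td/D\le d/2$ signs. For an output with $\|\hat w\|\le1$, the revealed coordinates contribute at most $1/\sqrt2$ to $\langle\hat w,w_\sigma\rangle$. The contribution of the others is conditionally symmetric about zero. Hence $u(\hat w)\ge1-1/\sqrt2$ with probability at least $1/2$. The target excess error is then at least $\kappa/\sqrt D$, which proves (a).

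**Part 2) Statement (b).** Use the targets of Appendix C, Part 2, with $D=\lceil\max\{\sqrt{n_T},An_S^{1/(2\rho)}\}\rceil$. Let $d=2n_S$, and let $\mathbb F$ be the field with $2^{D+d}$ elements. Fix distinct nonzero $a_1,\dots,a_d\in\mathbb F$ and a map $\sigma:\mathbb F\to\{\pm1\}^D$ with fibers of equal size. Take orthonormal vectors $e_{i,y}$, for $i\le d$ and $y\in\mathbb F$, orthogonal to $e_1,\dots,e_D$.

For each polynomial $p$ over $\mathbb F$ of degree at most $n_S$, put
$$w_p=t\sum_{j\le D}\sigma(p(0))_je_j+\frac1{2\sqrt d}\sum_{i\le d}e_{i,p(a_i)} .$$
These vectors have norm at most one. Let $\mathcal H'$ be the convex hull of the scores $h_{w_p}$. In the problem indexed by $p$, the target is $\mu_{\sigma(p(0))}$ and the source is uniform on the points $(0,e_{i,p(a_i)})$. By (19), $h_{w_p}$ solves the target problem.

Suppose that $h\in\mathcal H'$ puts total weight $u$ on polynomials other than $p$. Distinct polynomials agree at no more than $d/2$ of the $a_i$. So the source mean of $h$ is at most $(1-u/2)/(2\sqrt d)$, and Jensen's inequality gives
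$$R_S(h)-R_S(h_{w_p})\ge\kappa u/\sqrt d .$$
By convexity and (20), $R_T(h)-R_T(h_{w_p})\le K_1u/D$. For large $A$, the problem is therefore $(\rho,\infty)$-regular.

For a uniformly random $p$, its values at any $n_S$ nonzero points are independent of $p(0)$. The source sample is thus independent of the signs and of the target sample. Changing one sign gives target samples with divergence at most $Kn_T\theta^2/D^2\le K\theta^2$. For small $\theta$, Part 1 of Appendix C gives failure at scale $1/D$, which proves (b). $\square$
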